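\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Group Generated by Rational Jacobi Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which matrices are products of rational Jacobi rotations.
In every dimension, a rational orthogonal matrix of determinant one is such a product if and only if the prime factors of its denominator $d$ are congruent to $1$ modulo $4$, and it reduces to a signed permutation matrix both modulo $3$ and modulo $4$.
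Besides rotations with denominator dividing $d$, only those given by the triples $(3,4,5)$ and $(5,12,13)$ are needed, and neither triple can be omitted from this statement.
Every factorization reveals a square root of $-1$ modulo $d$, and in dimension three such a root suffices to compute a factorization in deterministic polynomial time.
In any fixed dimension, a factorization can be computed in expected polynomial time from the prime factors of $d$.
The main ingredient is a pair of quaternion identities, which collapse an infinite obstruction in dimension four to a group of order twelve.
\end{abstract}

\section{Introduction}

A \emph{rational Jacobi rotation} $J_{rt}(c,s)$ is a linear map of $\Q^n$ that changes only two coordinates $r\neq t$, according to the rule
$$
x_r+x_ti\ \mapsto\ (c+si)(x_r+x_ti),\qquad c,s\in\Q,\quad c^2+s^2=1.
$$
From now on we simply call it a \emph{rotation}.
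Del Pia~\cite{dP26} uses products of rotations to nearly diagonalize a symmetric matrix on a Turing machine by an exactly orthogonal change of basis.
These products lie in the group $\SO(n,\Q)$ of rational orthogonal matrices of determinant one, and they are dense in it.
We ask which elements of $\SO(n,\Q)$ they reach exactly.

To state the answer we need two definitions.
The \emph{denominator} $\den(X)$ of a rational number, vector or matrix $X$ is the least positive integer $d$ such that $dX$ is integral.
We can reduce $X$ modulo any integer coprime to $\den(X)$.
A rational unit vector $x$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] every prime factor of $\den(x)$ is congruent to $1$ modulo $4$,
\item[(A2)] exactly one entry of $x$ is nonzero modulo $3$, and
\item[(A3)] exactly one entry of $x$ is nonzero modulo $4$.
\end{itemize}
A matrix in $\SO(n,\Q)$ is \emph{admissible} if all its columns are.

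\begin{theorem}[Products of rational Jacobi rotations]
\label{th main}
Let $n\ge2$.
A matrix $L\in\SO(n,\Q)$ is a product of rotations if and only if it is admissible.
In that case the rotations can be chosen so that the denominator of each is $1$, $5$, $13$, or a prime factor of $\den(L)$.
\end{theorem}

None of the conditions is redundant: the unit vectors $(23,24,36,0)/49$, $(11,4,4,4)/13$ and $(4,6,6,9)/13$ violate only (A1), only (A2) and only (A3), respectively.
Theorem~\ref{th main} also decides when Givens' method can be carried out over $\Q$: a nonsingular rational matrix can be made upper triangular by a sequence of rotations if and only if the orthogonal factor in its QR decomposition has admissible columns.

By a \emph{factorization} of $L$ we mean a list of rotations with product $L$.
Our second result concerns the cost of finding one.
Running times refer to the Turing model, with all numbers written in binary.

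\begin{theorem}[Computing a factorization]
\label{th alg}
Let $L\in\SO(n,\Q)$ and $d:=\den(L)$.
\begin{itemize}
\item[(i)] Given a factorization of $L$, a square root of $-1$ modulo $d$ can be computed in polynomial time.
\item[(ii)] If $n=3$, then given $L$ and a square root of $-1$ modulo $d$, a factorization of $L$ into $O(1+\log^2d)$ rotations can be computed in polynomial time.
\item[(iii)] For every fixed $n$ there is a Las Vegas algorithm that, given an admissible $L$ and the prime factors of $d$, computes a factorization of $L$ in expected polynomial time.
\end{itemize}
\end{theorem}

By (i) and (ii), in dimension three the whole difficulty lies in the square root, and (A1) implies (A2) and (A3) for matrices.
The degree of the polynomial in (iii) grows with $n$, and we do not know whether this can be avoided.

\medskip
\noindent
\textbf{Related work. \ }
Approximation by rational orthogonal matrices is studied in~\cite{CDR92,Sch08,dP26}.
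Sharipov~\cite{Sha02} remarks that the usual decomposition into plane rotations fails over $\Q$, and parametrizes $\SO(n,\Q)$ by other means.
The closest result to ours is the case of Theorem~\ref{th main} in which $n=3$ and $\den(L)$ is a power of $5$.
It follows from the factorization of integer quaternions~\cite{Dic22,LPS88}, and it underlies exact synthesis with the $V$ gates of quantum computing~\cite{BGS13}.
Arithmetic descriptions in all dimensions are known for several gate sets whose denominators are powers of $\sqrt2$~\cite{GS13,AGR20}.
They are proved by repeatedly lowering the denominator of a column.
We are not aware of an earlier description of the group generated by all rotations for any $n\ge3$.

\medskip
\noindent
\textbf{The main obstacle. \ }
Annihilating an entry with one rotation requires $x_r^2+x_t^2$ to be a rational square, so the classical elimination is not available.
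Removing the prime factors of the denominator one at a time does not work either, because a factorization may have to introduce new primes that cancel later.
The next example is justified in Section~\ref{sec aux}.

\begin{example}
\label{ex aux}
The vectors $(3,4,12)/13$ and $(-27,-84,28,-84)/125$ are admissible.
Every sequence of rotations that takes the first to $e^1:=(1,0,\dots,0)$ contains one with denominator divisible by $5$.
Every sequence of rotations of $\Q^4$ that takes the second to $e^1$ contains one whose denominator is not a power of $5$.
\end{example}

In fact, in dimension four the rotations over $\Z[1/5]$ generate a subgroup of infinite index in $\SO(4,\Z[1/5])$.
By Theorem~\ref{th main}, those over $\Z[1/65]$ generate a subgroup of finite index in $\SO(n,\Z[1/65])$ for every $n$.

\medskip
\noindent
\textbf{Our approach. \ }
We identify $\Q^4$ with the quaternions and ask which left multiplications are products of rotations.
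The obstruction is a quotient of a group of quaternions.
Two identities between quaternions of norms $5$ and $13$ show that the relevant part of this quotient has at most twelve elements, and (A2) and (A3) tell these apart.
In dimension at least five, we apply quaternion multiplications to four coordinates in order to replace a sum of four squares by a sum of three, which creates a zero entry.
Primes other than $5$ are removed beforehand, by working modulo each of them.

Identities of the type we use are the defining relations of the lattices in products of trees studied in~\cite{Moz95,BM00}.
Quotients of these lattices by noncentral normal subgroups are finite by a theorem of Margulis~\cite{Mar91}, and Rattaggi~\cite{Rat04} computes many of them.
We need the exact quotient and derive it by hand.
Moving vectors by strong approximation in a stabilizer is a method of Kneser~\cite{Kne79}.

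\medskip
\noindent
\textbf{Organization of the paper. \ }
Section~\ref{sec prelim} proves that admissibility is necessary and collects the tools.
Section~\ref{sec five} treats denominators that are powers of $5$.
Section~\ref{sec general} proves Theorem~\ref{th main}, and Section~\ref{sec alg} proves Theorem~\ref{th alg}.

\section{Rotations and quaternions}
\label{sec prelim}

Throughout, $R:=\Z[1/5]$.
For a set $S$ of primes, $\J_n(S)$ is the group generated by the rotations whose denominator is $1$ or belongs to $S$.
It contains all signed permutation matrices of determinant one.
By unique factorization in $\Z[i]$, it also contains every rotation whose denominator has all its prime factors in $S$.
It is normalized by diagonal matrices with diagonal entries $\pm1$.
We write
$$
\rho_{rt}:=J_{rt}(-3/5,4/5).
$$

\subsection{The effect of one rotation}

\begin{lemma}
\label{lem necessary}
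The admissible matrices form a group, which preserves the set of admissible vectors and contains every rotation.
\end{lemma}

\begin{proof}
Modulo $3$, and also modulo $4$, an admissible vector is a signed coordinate vector.
Thus a matrix in $\SO(n,\Q)$ is admissible exactly when its columns satisfy (A1) and it reduces to a signed permutation matrix for both moduli.
This gives the first two claims.

Now write $(c,s)=(a/d,b/d)$, where $a^2+b^2=d^2$ and $\gcd(a,b)=1$.
Reducing this equation modulo $8$ shows that $d$ is odd and that exactly one of $a,b$ is divisible by $4$.
Reducing it modulo $3$ shows that exactly one of $a,b$ is divisible by $3$.
Finally, $a/b$ is a square root of $-1$ modulo $d$ when $d>1$, which gives (A1).
\end{proof}

The next two lemmas describe how a rotation cancels a denominator.

\begin{lemma}
\label{lem plane}
Let $z=a+bi\in\Z[i]$, and let $g$ be an odd positive integer with $g^2\mid a^2+b^2$ and $\gcd(a,b,g)=1$.
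One can compute in polynomial time a rotation of the plane with denominator $g$ that maps $z$ into $g\Z[i]$.
\end{lemma}

\begin{proof}
Each prime factor of $g$ divides $z\bar z$ but not $z$.
Hence it splits in $\Z[i]$, and exactly one of its two Gaussian prime factors divides $z$.
It follows that $\pi:=\gcd(z,g)$ satisfies $\pi\bar\pi=g$ and $\pi^2\mid z$.
Multiplication by $\bar\pi/\pi=\bar\pi^2/g$ maps $z$ to $g\cdot z/\pi^2$.
\end{proof}

\begin{lemma}
\label{lem three}
Let $x\in\Q^3$ be a unit vector, $d:=\den(x)$, and $v:=dx$.
Then $d$ is odd.
For each $t$, one can compute in polynomial time a rotation with denominator $g:=\gcd(v_t,d)$ that maps $x$ to a vector with denominator $d/g=\den(x_t)$.
Furthermore, if $5\mid d$, then $5\mid v_t$ for some $t$.
\end{lemma}

\begin{proof}
The entries of $v$ are coprime and their squares sum to $d^2$, so $d$ is odd.
The two entries other than $v_t$ satisfy the hypotheses of Lemma~\ref{lem plane}, which gives the rotation.
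The nonzero squares modulo $5$ are $\pm1$, and no three of them sum to zero.
\end{proof}

\subsection{Quaternions}

For a commutative ring $A$, let $\HH(A):=A+Ai+Aj+Ak$, where $i^2=j^2=k^2=ijk=-1$.
We identify $\HH(A)$ with $A^4$ and write $N(q):=q\bar q$ for the sum of the squares of the coordinates of $q$.
Let $e\in\{i,j,k\}$ and let $x\in\Q+\Q e$ be nonzero.
Then the maps
\begin{equation}
\label{eq rot}
q\mapsto xqx/N(x)\qquad\text{and}\qquad q\mapsto xqx^{-1}
\end{equation}
are rotations, with $c+se=x/\bar x$.
The first acts in the plane spanned by $1$ and $e$, and the second in the complementary coordinate plane.
Their composition is left multiplication by $x^2/N(x)$.
For $x=1+e$, $1+2e$, $3+2e$, their denominator is $1$, $5$, $13$, respectively.

For odd $M$, the ring $\HH(\Z/M)$ is isomorphic to the ring of $2\times2$ matrices over $\Z/M$, with $N$ corresponding to the determinant.
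Let
$$
\Lambda:=\{b\in\HH(R): N(b)=1,\ b\equiv1 \bmod 12\}.
$$
We will use three classical results.
The second is strong approximation for the quaternions of norm one, which applies because $\HH(\Q_5)$ is a matrix algebra.

\begin{lemma}[\cite{Dic22}, Section 3 in \cite{LPS88}]
\label{lem Dickson}
Let $q\in\HH(\Z)$ be such that $q\equiv1\bmod2$ and $N(q)$ is a power of $5$.
Then $q$ is, in a unique way, $\pm5^r$ times a word in $1\pm2i$, $1\pm2j$, $1\pm2k$ in which no two adjacent letters are conjugates $x,\bar x$.
\end{lemma}

\begin{lemma}[Eichler; Chapter 28 in \cite{Voi21}]
\label{lem Eichler}
If $\gcd(M,30)=1$, then reduction modulo $M$ maps $\Lambda$ onto $\SL_2(\Z/M)$.
\end{lemma}

\begin{lemma}[Article 291 in \cite{Gau01}]
\label{lem Gauss}
Every positive integer congruent to $3$ modulo $8$ equals $a^2+b^2+c^2$ for some odd integers with $\gcd(a,b,c)=1$.
\end{lemma}

\section{Denominators that are powers of five}
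\label{sec five}

In this section we show that $\J_n(\{5,13\})$ is transitive on the admissible vectors in $R^n$.
We then justify Example~\ref{ex aux}.

\subsection{Dimension four}

\begin{proposition}[Quaternion multiplications]
\label{prop four}
Let $c\in\HH(R)$ be an admissible vector.
Then the maps $q\mapsto cq$ and $q\mapsto qc$ belong to $\J_4(\{5,13\})$.
\end{proposition}

\begin{proof}
The map $q\mapsto\bar q$ normalizes $\J_4(\{5,13\})$ and turns left multiplication by $\bar c$ into right multiplication by $c$.
So it suffices to treat left multiplications.

We work in $\HH(\Q)^\times/\Q^\times$.
Let $\K$ be the subgroup represented by the quaternions of norm one whose left multiplication lies in $\J_4(\{5,13\})$.
The sign of the representative does not matter, since $-I$ lies in this group.
Let $\Delta$ be generated by $1+e$, $1+2e$, $3+2e$ for $e\in\{i,j,k\}$.
For each generator $x$, both maps \eqref{eq rot} lie in $\J_4(\{5,13\})$.
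The second map shows that $x$ normalizes $\K$, and their composition shows that $x^2\in\K$.
In particular $i,j,k\in\K$, as $(1+e)^2=2e$.

\smallskip
\noindent
\textbf{A group of order at most twelve.}
In $\Delta/(\Delta\cap\K)$, let $\sigma_1,\sigma_2,\sigma_3$ be the classes of $1+2i,1+2j,1+2k$, and let $\tau_1,\tau_2,\tau_3$ be those of $3+2i,3+2j,3+2k$.
Then $\sigma_t^2=\tau_t^2=1$ and $\sigma_t\tau_t=\tau_t\sigma_t$.
Note that $\bar x$ represents the inverse of the class of $x$.
For $y:=1+2i+2j+2k$ we have
\begin{align}
(1-2i)(3+2j)&=3-6i+2j-4k=-y\,(1+2k),\label{eq id1}\\
(1+2i)\,(i\bar yi^{-1})&=5-2j+6k=y\,(1-2i).\label{eq id2}
\end{align}
Both identities remain true when $i,j,k$ are permuted cyclically, and this leaves $y$ unchanged.
By \eqref{eq id1} we have $y\in\Delta$; let $\eta$ be its class.
The identities become
$$
\tau_2=\sigma_1\eta\sigma_3,\qquad \tau_3=\sigma_2\eta\sigma_1,\qquad \tau_1=\sigma_3\eta\sigma_2,\qquad \sigma_t\eta\sigma_t=\eta^{-1}\quad(t=1,2,3).
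$$
Let $\alpha:=\sigma_1\sigma_3$, $\beta:=\sigma_2\sigma_1$, $\gamma:=\sigma_3\sigma_2$.
These elements commute with $\eta$, and they generate all words of even length in the $\sigma_t$.
Since $\tau_2=\eta^{-1}\alpha$, $\tau_3=\eta^{-1}\beta$ and $\tau_1=\eta^{-1}\gamma$ have square one,
$$
\alpha^2=\beta^2=\gamma^2=\eta^2.
$$
The relation $\sigma_2\tau_2\sigma_2=\tau_2$ reads $\eta\beta\gamma=\eta^{-1}\alpha$, so $\beta\gamma=\eta^{-2}\alpha=\alpha^{-1}$.
Also $\gamma\beta=\sigma_3\sigma_1=\alpha^{-1}$.
Hence $\beta$ and $\gamma$ commute, and $\beta^6=\alpha^2\beta^2\gamma^2=1$.
Thus every word of even length in the $\sigma_t$ equals $\beta^a\gamma^b$ with $0\le a\le5$ and $0\le b\le1$.

\smallskip
\noindent
\textbf{Using the congruences.}
After multiplying $c$ by one of $1,i,j,k$, we may assume $c\equiv1\bmod2$.
By Lemma~\ref{lem Dickson}, $c$ is a scalar multiple of a word in the $1\pm2e$.
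The word has even length because $N(c)=1$.
Hence $c=\kappa B^aC^b$, with $a,b$ as above, where $\kappa$ has norm one and class in $\K$, and
$$
B:=(1+2j)(1+2i)/5,\qquad C:=(1+2k)(1+2j)/5.
$$
By Lemma~\ref{lem necessary}, the vector $B^aC^b=\kappa^{-1}c$ is admissible.
We have
$$
B^aC^b\equiv1+2ai+2(a+b)j+2bk \pmod 4,
$$
so (A3) gives $b=0$ and $a\in\{0,2,4\}$.
Modulo $3$ we have $B\equiv-1+i+j+k$, $B^2\equiv1+i+j+k$ and $B^4\equiv1-i-j-k$, so (A2) gives $a=0$.
Therefore $c=\kappa$.
\end{proof}

We can now move vectors of other lengths.
A vector in $R^4$ is \emph{primitive} if its entries generate the unit ideal of $R$.

\begin{lemma}
\label{lem transitive}
Let $u,u'\in\HH(R)$ be primitive, with $u\equiv u'\bmod12$, and suppose that $N(u)=N(u')$ is an integer $\nu$ coprime to $6$.
Then some element of $\J_4(\{5,13\})$ maps $u$ to $u'$.
\end{lemma}

\begin{proof}
Write $\nu=5^rM$ with $5\nmid M$.
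Modulo a prime power dividing $M$, both $\bar u$ and $u'$ are $2\times2$ matrices with determinant zero and with an invertible entry.
The image of $\bar u$ and the kernel of $u'$ are therefore free direct summands of rank one, and $\SL_2$ is transitive on such summands.
By the Chinese remainder theorem and Lemma~\ref{lem Eichler}, there is $b\in\Lambda$ with $u'b\bar u\equiv0\bmod M$.
Then $a:=u'b\bar u/\nu$ lies in $\HH(R)$, has norm one, and is congruent to $u\bar u/\nu=1$ modulo $12$.
So $a$ and $b^{-1}$ are admissible, and $aub^{-1}=u'$.
The claim follows from Proposition~\ref{prop four}.
\end{proof}

\subsection{Arbitrary dimension}

\begin{proposition}[Elimination over $R$]
\label{prop five}
Let $n\ge2$ and let $x\in R^n$ be admissible.
Then some element of $\J_n(\{5,13\})$ maps $x$ to $e^1$.
\end{proposition}

\begin{proof}
For $n=2$ the vector $x$ is the first column of a rotation over $R$.
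For $n=3$ we apply Lemma~\ref{lem three} until the denominator is $1$, and for $n=4$ we apply Proposition~\ref{prop four}.
Let $n\ge5$.
By induction and Lemma~\ref{lem necessary}, it suffices to move $x$ to a vector in $R^n$ with a zero entry.

\smallskip
\noindent
\textbf{Preparing four entries.}
The rotation $\rho_{rt}$ has $(c,s)\equiv(1,4)\bmod8$ and is a quarter turn modulo $3$.
Its square has $(c,s)\equiv(1,8)\bmod16$ and is diagonal modulo $3$.

Use a signed permutation to make $x_5$ the odd entry, so that all other entries are divisible by $4$.
For $t\le4$, the rotation $\rho_{t5}$ adds $4$ to $x_t$ modulo $8$ and changes no other entry modulo $8$.
We can thus arrange that
$$
(x_1,x_2,x_3,x_4)\equiv(4,4,4,0)\pmod8.
$$
Let $x_r$ be the entry that is nonzero modulo $3$.
If $r>4$, apply $\rho_{1r}\rho_{12}\rho_{1r}^{-1}$, after which this entry is in position $2$.
Matrices congruent to $I$ modulo $4$ commute modulo $8$, so this map acts modulo $8$ as $\rho_{12}$, which fixes $x$ modulo $8$.
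Finally, apply $\rho_{45}^2$ if necessary to obtain $x_4\equiv0\bmod16$.

\smallskip
\noindent
\textbf{Creating a zero.}
Write $(x_1,x_2,x_3,x_4)=\lambda u$, where $\lambda\in R$ and $u\in\Z^4$ has coprime entries.
Then $u\equiv(\pm1,\pm1,\pm1,0)\bmod4$, and exactly one entry of $u$ is nonzero modulo $3$.
Hence $\nu:=N(u)$ is congruent to $3$ modulo $8$ and to $1$ modulo $3$.
Lemma~\ref{lem Gauss} gives a primitive integer vector $u'=(a,b,c,0)$ with $N(u')=\nu$, and we choose the signs of $a,b,c$ so that $u'\equiv u\bmod4$.
Since $\nu\equiv1\bmod3$, exactly one of $a,b,c$ is nonzero modulo $3$.

The group generated by the $\rho_{rt}$ with $r,t\le4$ is trivial modulo $4$, and it is transitive on the signed coordinate vectors modulo $3$.
It therefore contains $g$ with $gu\equiv u'\bmod12$.
By Lemma~\ref{lem transitive}, applied to $gu$ and $u'$, we can move $x$ to $(\lambda a,\lambda b,\lambda c,0,x_5,\dots,x_n)\in R^n$.
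\end{proof}

\subsection{The auxiliary primes}
\label{sec aux}

A rotation whose denominator is coprime to $5$ is a signed permutation matrix modulo $5$, because $c^2+s^2=1$ has no solution in $\F_5$ with $cs\ne0$.
This proves the claim on $(3,4,12)/13$ in Example~\ref{ex aux}.
The other claim is part of the next result.

\begin{proposition}[One prime does not suffice]
\label{prop thin}
Let $c:=(-27-84i+28j-84k)/125$.
No element of $\J_4(\{5\})$ maps $e^1$ to $c^m$ with $m\neq0$.
In particular, $\J_4(\{5\})$ has infinite index in $\SO(4,R)$.
\end{proposition}

\begin{proof}
In $\HH(\Q)^\times/\Q^\times$, the three elements $1+2e$ freely generate a free group $F$, by Lemma~\ref{lem Dickson}.
The three elements $1+e$ generate the octahedral group $O$, which permutes the six elements $1\pm2e$ by conjugation.
As $O$ is finite, $FO=F\rtimes O$.
Imposing the relations $(1+2e)^2=1$, and recording only how $O$ permutes the three axes, we obtain a homomorphism
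$$
\psi:F\rtimes O\to(\Z/2*\Z/2*\Z/2)\rtimes S_3.
$$
The group $\J_4(\{5\})$ is generated by the maps \eqref{eq rot} with $x=1+e$ or $x=1+2e$, and for these $\psi(x)=\psi(x^{-1})$.
So each of its elements is a scalar multiple of a map $q\mapsto aqb^{-1}$ with $\psi(a)=\psi(b)$, and it maps $e^1=1$ into the kernel of $\psi$.
On the other hand,
$$
125\,c=\bigl((1+2i)(1+2j)(1+2k)\bigr)^2,
$$
so $\psi(c)$ has infinite order.
In particular, no nontrivial power of left multiplication by $c$ lies in $\J_4(\{5\})$.
\end{proof}

We do not know whether $\J_n(\{5\})$ has finite index in $\SO(n,R)$ for $n\ge5$.

\section{Arbitrary denominators}
\label{sec general}

We now reduce the general case to Proposition~\ref{prop five}.
In the rest of the paper, $p>5$ is a prime congruent to $1$ modulo $4$, and $G_p\subseteq\SO(3,\F_p)$ is the group generated by the reductions of $\rho_{12},\rho_{13},\rho_{23}$.

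\subsection{Removing a prime}

\begin{lemma}
\label{lem modp}
The group $G_p$ is transitive on the $p^2+p$ unit vectors of $\F_p^3$.
Every $v\in\F_p^3$ is orthogonal to at least $p-1$ of them.
In particular, $(gv)_1=0$ for some $g\in G_p$.
\end{lemma}

\begin{proof}
We identify $\F_p^3$ with the span of $i,j,k$, that is, with the $2\times2$ matrices of trace zero.
By \eqref{eq rot}, $G_p$ is generated by the conjugations by the $1+2e$.
By Lemmas~\ref{lem Dickson} and~\ref{lem Eichler}, it contains the conjugation by every element of $\SL_2(\F_p)$.
The unit vectors are the matrices whose eigenvalues are the two square roots of $-1$ in $\F_p$.
They correspond to the $p^2+p$ ordered pairs of distinct eigenlines, on which $\SL_2(\F_p)$ is transitive.

If $v$ has nonzero norm, then $v^\perp$ is a nondegenerate plane, which contains $p\pm1$ unit vectors.
If $v$ has norm zero, then it is strictly upper triangular in some basis, and it is orthogonal to the $2p$ unit vectors that are upper triangular in that basis.
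For the last claim, choose $g$ that maps a unit vector orthogonal to $v$ to $e^1$.
\end{proof}

\begin{lemma}
\label{lem remove}
Let $m\ge2$ and let $w\in\Q^m$ satisfy $pw\in R^m$ and $\|w\|^2\in R$.
Then some element of $\J_m(\{5,p\})$ maps $w$ into $R^m$.
\end{lemma}

\begin{proof}
We may assume $w\notin R^m$.
If $m=2$, apply Lemma~\ref{lem plane} with $g=p$ to an integer vector of the form $5^rpw$.
If $m\ge3$, apply Lemma~\ref{lem modp} to the first three entries of $pw$ modulo $p$.
This gives a word in the $\rho_{rt}$ after which $w_1\in R$.
The vector $(w_2,\dots,w_m)$ then satisfies the hypotheses, and we conclude by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{th main}}

\begin{proof}
Products of rotations are admissible by Lemma~\ref{lem necessary}.
Conversely, let $L$ be admissible, and let $S$ consist of $5$, $13$ and the prime factors of $\den(L)$.
Let $x$ be the first column of $L$, and write $\den(x)=5^rp_1\cdots p_t$ with primes $p_l\ne5$.
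If $t\ge1$, Lemma~\ref{lem remove} with $p:=p_1$ and $w:=p_2\cdots p_t\,x$ removes $p_1$ from the denominator, at the cost of a power of $5$.
After at most $t$ such steps, $x$ is an admissible vector in $R^n$, and Proposition~\ref{prop five} moves it to $e^1$.

We have found $g\in\J_n(S)$ such that $gL$ is block diagonal, with blocks $1$ and $L'\in\SO(n-1,\Q)$.
If $n=2$, then $L'=1$ and we are done.
Otherwise $L'$ is admissible and the prime factors of $\den(L')$ lie in $S$, so $L'\in\J_{n-1}(S)$ by induction.
\end{proof}

\section{Computing a factorization}
\label{sec alg}

The proofs above do not say how to find the elements given by Lemma~\ref{lem Eichler}.
Our algorithms avoid this problem.
As in Euler's descent for sums of two squares, they trade a denominator for a smaller one, while allowing powers of $5$ to accumulate.

\subsection{Square roots of minus one}

As we saw in Lemma~\ref{lem necessary}, every rotation provides a square root of $-1$ modulo its own denominator.
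Such roots can be combined without factoring.

\begin{lemma}
\label{lem roots}
Let $d$ be odd, and suppose that each prime factor of $d$ divides one of $d_1,\dots,d_t$.
Given these integers and a square root of $-1$ modulo each $d_l$, one can compute a square root of $-1$ modulo $d$ in polynomial time.
\end{lemma}

\begin{proof}
By gcd computations, write $d=f_1\cdots f_t$, where the $f_l$ are pairwise coprime and $f_l$ divides a power of $d_l$.
Newton's iteration lifts the given root from the modulus $\gcd(d_l,f_l)$ to $f_l$.
The Chinese remainder theorem combines the results.
\end{proof}

\subsection{Dimension three}

A sublattice of index $d$ in $\Z[i]$ need not contain a nonzero vector of squared length less than $d$.
The next lemma gains a constant factor by disregarding powers of $5$.

\begin{lemma}
\label{lem binary}
Let $\mathcal L\subseteq\Z[i]$ be a sublattice of index $d$, where $5\nmid d$, and suppose that $d\nmid|x|^2$ for some $x\in\mathcal L$.
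Given a basis of $\mathcal L$, one can compute in polynomial time a nonzero $x\in\mathcal L$ with $|x|^2=5^ld'$, where $d'\le4d/5$ is an integer and $1\le5^l\le10d$.
\end{lemma}

\begin{proof}
In a reduced basis, the squared length is an integral form $f(\xi)=A\xi_1^2+2B\xi_1\xi_2+C\xi_2^2$ with $2|B|\le A\le C$ and $AC-B^2=d^2$.
If $A\le4d/5$, return the first basis vector.
Otherwise $4d/5<A\le2d/\sqrt3$, and the eigenvalues of $f$ are at most
$$
C+|B|\le d^2/A+3A/4\le2d.
$$
Regard $\xi$ as a Gaussian integer and let $\mu:=A-C-2Bi$, so that
$$
2f(\xi)=(A+C)|\xi|^2+\re(\mu\xi^2).
$$
We have $\mu\ne0$, since otherwise $f(\xi)=d|\xi|^2$.
Also $|\mu|\le2d$, since $|\mu|$ is the difference of the eigenvalues.
Write $\mu=5^r\mu'$ with $5\nmid\mu'$, and choose $\pi\in\{1\pm2i\}$ with $\bar\pi\nmid\mu'$.
The form $f'(\zeta):=f(\pi^r\zeta)/5^r$ has the same eigenvalues as $f$, and
$$
2f'(\zeta)=(A+C)|\zeta|^2+\re(\mu'\pi^{2r}\zeta^2).
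$$
Thus $f'$ takes integer values.
As $5\nmid\mu'\pi^{2r}$, it is not a multiple of $|\zeta|^2$ modulo $5$.

Since $-d^2$ is a nonzero square modulo $5$, the form $f'$ vanishes on two of the six lines of $\F_5^2$.
These cannot be the two lines spanned by $1\pm2i$, on which $|\zeta|^2$ vanishes.
Hence $5\mid f'(\zeta)$ for some $\zeta\in\{1,i,1+i,1-i\}$.
Then $f(\pi^r\zeta)=5^{r+1}d'$ with $d'=f'(\zeta)/5\le4d/5$, and $5^{r+1}\le5|\mu|\le10d$.
\end{proof}

\begin{proposition}[Elimination in dimension three]
\label{prop alg three}
Given a unit vector $x\in\Q^3$ and a square root of $-1$ modulo $d_0:=\den(x)$, one can compute in polynomial time $O(1+\log^2d_0)$ rotations whose product maps $x$ to $e^1$.
\end{proposition}

\begin{proof}
We proceed in rounds, writing the current vector as $v/d$, where $d$ is its denominator.
A round begins by applying Lemma~\ref{lem three} until all entries of $v$ are coprime to $d$.
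If $d=1$, we finish with quarter turns.
Otherwise $5\nmid d$, by the same lemma.
Every prime factor of $d$ divides $d_0$ or the denominator of a rotation already used, so Lemma~\ref{lem roots} gives $\iota$ with $\iota^2\equiv-1\bmod d$.

Let $\theta:=(v_2+\iota v_3)/v_1\bmod d$.
Since $(\iota v_3)^2\equiv v_1^2+v_2^2$, we have
\begin{equation}
\label{eq theta}
v_1(\theta^2-1)-2v_2\theta\equiv0\pmod d.
\end{equation}
Hence every element $z$ of the lattice $\mathcal L:=\{a+bi: a\equiv\theta b\bmod d\}$ satisfies $d\mid\re(z^2(v_1+v_2i))$.
If $d$ divided $|\theta+i|^2$, then \eqref{eq theta} would give $v_1\equiv-\theta v_2$, and so $v_3^2\equiv0\bmod d$, a contradiction.
Lemma~\ref{lem binary} therefore yields $z\in\mathcal L$ with $|z|^2=5^ld'$.
Rotate the first two coordinates by $z^2/|z|^2$.
The denominator of the first entry now divides $5^ld'$, and after one application of Lemma~\ref{lem three} so does that of the whole vector.
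This ends the round.

\smallskip
\noindent
\textbf{Running time.}
The first part of the next round removes all factors $5$, so it leaves a denominator at most $d'\le4d/5$.
There are thus $O(1+\log d_0)$ rounds.
All vectors have denominator at most a constant power of $d_0$, so each round uses $O(1+\log d_0)$ rotations and takes polynomial time.
\end{proof}

\subsection{Fixed dimension}

We need efficient substitutes for Lemma~\ref{lem modp} and Proposition~\ref{prop five}.
The first relies on the theorem of Lubotzky, Phillips and Sarnak~\cite{LPS88}: in the Cayley graph of $G_p$ with respect to the six generators $\rho_{rt}$, every eigenvalue other than $\pm6$ has absolute value at most $2\sqrt5$.
Consequently, a lazy random walk of a suitable length $O(\log p)$ ends at each element with probability at least $1/(2|G_p|)$.

\begin{lemma}
\label{lem random}
There is a Las Vegas algorithm that, given $p$ and $v\in\F_p^3$, finds a word $g$ of length $O(\log p)$ in the $\rho_{rt}$ and a rotation $h$ such that $(hgv)_1=0$, and $\den(h)$ is $1$ or a prime at most $p/2$.
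Its expected running time is polynomial in $\log p$.
\end{lemma}

\begin{proof}
Assume $v\ne0$.
Let $X$ consist of $1$ and of one Gaussian integer of norm $p'$ for each prime $p'\le p/2$ congruent to $1$ modulo $4$.
Then $|X|=\Omega(p/\log p)$.
For $x\in X$, let $h_x$ rotate the first two coordinates by $x/\bar x$.
For $g\in G_p$ let $z:=(gv)_1+(gv)_2i\in\Z[i]/p$, and say that $x$ \emph{works} if $(h_xgv)_1=0$, that is, if $\re(x^2z)=0$.

Let $g$ be uniform in $G_p$.
By Lemma~\ref{lem modp}, each $x$ works with probability at least $(p-1)/(p^2+p)$.
Also, $z=0$ has probability at most $2/(p^2+p)$, since at most two unit vectors are proportional to $v$.
If $z\ne0$ and both $x$ and $x'$ work, then $x^2$ and $x'^2$ are proportional modulo $p$, so $p$ divides $\re(\bar xx')\im(\bar xx')$.
As $|\bar xx'|\le p/2$, one factor is zero.
Then $x'$ is a unit multiple of $x$, and so $x'=x$.
Therefore some $x\in X$ works with probability at least $|X|(p-3)/(p^2+p)=\Omega(1/\log p)$.
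The same bound holds, up to a factor $2$, when $g$ is drawn by the random walk.

\smallskip
\noindent
\textbf{Running time.}
If $z=0$, take $h=I$.
Otherwise the equation $\re(x^2z)=0$ defines at most two lines modulo $p$, which we find with a randomized square root computation.
Each line gives a sublattice of index $p$ in $\Z[i]$, in which any two vectors of norm at most $p/2$ are parallel.
So an element of $X$ that works is a shortest vector of one of these lattices.
We compute a shortest vector $x$ of each, accept $h_x$ if $|x|^2$ is $1$ or a prime at most $p/2$, and otherwise draw a new $g$.
The expected number of trials is $O(\log p)$.
\end{proof}

The next lemma is a standard descent for cocompact lattices; see~\cite{KY15} for a related use of finite tables in exact synthesis.
We use the fact that $\SO(n,R)$ is cocompact in $\SO(n,\Q_5)$, which holds because the quadratic form is anisotropic over $\Q$ (Chapter~5 in~\cite{PR94}).

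\begin{lemma}
\label{lem table}
Fix $n\ge3$.
Given an admissible $x\in R^n$, one can compute in polynomial time rotations with denominators in $\{1,5,13\}$ whose product maps $x$ to $e^1$.
\end{lemma}

\begin{proof}
The group $\Gamma$ of admissible matrices in $\SO(n,R)$ has finite index, since it contains those congruent to $I$ modulo $12$.
Hence $\SO(n,\Q_5)=K\Gamma$ for a compact set $K$.
Let $P:=\Z_5^n\setminus5\Z_5^n$, and let $v\in P$ satisfy $v^{\mathsf T}v=0$.
Since $v$ lies in a hyperbolic plane, for every $r$ some element $\kappa\gamma\in K\Gamma$ maps $v$ to $5^rv$.
For large $r$ this gives $\gamma v=5^r\kappa^{-1}v\in5\Z_5^n$.

By compactness there is a finite set $\Phi\subseteq\Gamma$ such that the open set
$$
U:=\{v\in P:\gamma v\in5\Z_5^n\text{ for some }\gamma\in\Phi\}
$$
contains all zeros of $v^{\mathsf T}v$ in $P$.
On the compact set $P\setminus U$, the valuation of $v^{\mathsf T}v$ is bounded.
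So there is $r_0\ge1$ such that, whenever $\den(x)=5^r$ with $r\ge r_0$, we have $5^rx\in U$, and some $\gamma\in\Phi$ lowers the denominator of $x$.

The algorithm repeats this step until $r<r_0$, which leaves one of finitely many admissible vectors.
Sequences of rotations for these vectors and for the elements of $\Phi$ exist by Proposition~\ref{prop five} and Theorem~\ref{th main}.
They depend only on $n$ and are stored in the algorithm.
\end{proof}

\subsection{Proof of Theorem~\ref{th alg}}

\begin{proof}
Part (i) follows from Lemma~\ref{lem roots}, since $d$ divides the product of the denominators of the rotations.
For (ii), apply Proposition~\ref{prop alg three} to the first column of $L$.
The resulting matrix fixes $e^1$, so it is itself a rotation.

For (iii), we first give an algorithm that moves a vector $w$ as in Lemma~\ref{lem remove} into $R^m$.
If $m=2$, we use Lemma~\ref{lem plane} as before.
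If $m\ge3$, we apply Lemma~\ref{lem random} to the first three entries of $pw$, replace $w$ by $hgw$, and set $p':=\den(h)$.
Now $pp'w\in R^m$ and $p'w_1\in R$.
Hence $p'(w_2,\dots,w_m)$ satisfies the hypotheses of Lemma~\ref{lem remove}, and a recursive call with parameters $(m-1,p)$ leaves $p'w\in R^m$.
If $p'\in\{1,5\}$ we stop.
Otherwise we make a recursive call on $w$ with parameters $(m,p')$.

To factor $L$, we follow the proof of Theorem~\ref{th main}, using this algorithm in place of Lemma~\ref{lem remove} and Lemma~\ref{lem table} in place of Proposition~\ref{prop five}.
We stop at a $2\times2$ block, which is a rotation.
Every earlier rotation has denominator $1$ or a known prime, so the prime factors of all denominators remain known.

\smallskip
\noindent
\textbf{Running time.}
Each recursive call lowers $m$ or at least halves $p$.
Removing one prime therefore takes $O((\log p)^m)$ calls, each contributing $O(\log p)$ rotations with denominator at most $p$.
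So one column is processed in expected polynomial time, and the size of the remaining matrix is bounded by a polynomial in the previous size, whatever the random choices.
Since $n$ is fixed, the total expected time is polynomial.
\end{proof}

We close with the complexity of deciding whether a factorization exists.

\begin{corollary}[Recognition]
For each $n\ge3$, and also when $n$ is part of the input, the following problems are equivalent under randomized polynomial-time Turing reductions: deciding whether a matrix in $\SO(n,\Q)$ is a product of rotations, and deciding whether $-1$ is a square modulo an odd positive integer.
\end{corollary}

\begin{proof}
Condition (A1) says that the denominator is odd and that $-1$ is a square modulo it, while (A2) and (A3) can be checked directly.
So Theorem~\ref{th main} gives one reduction.

Conversely, given an odd $d>1$, compute $q\in\HH(\Z)$ with $N(q)=d$ by the randomized four-square algorithm of~\cite{RS86}.
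Write $q=gq'$, where $q'$ has coprime coordinates, and let $L\in\SO(3,\Q)$ be conjugation by $q'$.
The matrix $N(q')L$ is integral.
Four times the square of each coordinate of $q'$ is a signed sum of $N(q')$ and the diagonal entries of this matrix.
Hence $\den(L)=N(q')=d/g^2$.
By Theorem~\ref{th alg}(i) and (ii), the matrix $L$, padded with an identity block, is a product of rotations if and only if $-1$ is a square modulo $d/g^2$.
Finally, $-1$ is a square modulo $d$ if and only if it is a square modulo both $d/g^2$ and $g$, and we recurse on $g\le\sqrt d$.
\end{proof}

\end{document}
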